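\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\renewcommand{\vec}[1]{{\bf #1}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Lup}{\overline{\Lambda}}
\newcommand{\Llow}{\underline{\Lambda}}
\newcommand{\Lag}{\mathcal{L}}
\calclayout

\begin{document}

\title[Pixelwise divergence of extended Krylov decoding]{Worst-case pixelwise divergence of the extended Krylov subspace method for decoding images by homogeneous diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 65F60, secondary 41A20, 94A08}
\keywords{Rational Krylov subspace method, inpainting, maximum norm, lower bound}

\begin{abstract}
Grimm and Liang decode compressed images by an extended Krylov subspace method for the heat equation. With a suitable shift, its Euclidean error decays geometrically in the number $k$ of linear system solves. We show that there is no pixelwise counterpart that is uniform in the picture. In the worst case over pictures of all sizes and at large times $t$, the largest pixel error is at least $(e^{1/e}-o(1))^k$. This holds for all positive shifts $\gamma_1/t,\ldots,\gamma_k/t$ with $\gamma_j$ independent of the picture and of $t$, and the constant $e^{1/e}=1.444\ldots$ is sharp. For the classical choice $\gamma_j=k/\sqrt2$, the exact rate is $1.481\ldots$. With this choice, the number of solves beyond which a fixed pixelwise accuracy is guaranteed, for $N$ pixels and $t\le N^2$, is of exact order $\log N$.
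\end{abstract}

\maketitle

\section{Introduction}\label{intro}
In inpainting-based compression, the encoder keeps the grey values on a set of pixels, the \emph{mask}, and the decoder lets them diffuse into the rest of the picture (cf.~\cite{Mainberger11}). For homogeneous diffusion, the decoder has to evaluate the solution $\vec{y}(t)=e^{tA}\vec{b}$ of a discretised heat equation at a large time $t$. Here, $\vec{b}$ contains the stored values, which we scale to $[0,1]$. By the maximum principle, all pixels of $\vec{y}(t)$ stay in this range.

Grimm and Liang \cite{GL} approximate $\vec{y}(t)$ by Rayleigh--Ritz projection onto the extended Krylov subspace spanned by
\[
 \vec{b},\quad A\vec{b},\quad (\gamma I-tA)^{-1}\vec{b},\quad\ldots,\quad(\gamma I-tA)^{-k}\vec{b},
\]
which takes $k$ linear system solves. Theorem~2 in \cite{GL} states that the approximation $\vec{f}$ satisfies
\begin{equation}\label{GLbound}
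 \|\vec{y}(t)-\vec{f}\|_2\le 2tE\,\|A\vec{b}\|_2,\qquad
 E=\min_{\deg p\le k}\ \sup_{x\ge0}\Big|\varphi_1(-x)-\frac{p(x)}{(\gamma+x)^k}\Big|,
\end{equation}
where $\varphi_1(z)=(e^z-1)/z$. The number $E$ does not depend on the picture, and it is tiny for moderate $k$ and a good shift $\gamma$. This suggests that a fixed number of solves serves pictures of every size. However, $\|A\vec{b}\|_2$ grows with the picture, so that \eqref{GLbound} allows a small region of a large picture to be decoded wrongly. We ask whether \eqref{GLbound} can be improved to a bound for every single pixel that does not depend on the size of the picture, if necessary with other shifts.

The Euclidean theory is well developed. Shift-and-invert methods inherit the error of the best rational approximation with a repeated pole (cf.~\cite{vdEH06}). For $e^{-x}$, this error decays geometrically (cf.~\cite{SSV75}). Andersson \cite{And81} found the best rate $\sqrt2-1$, attained for $\gamma=k/\sqrt2$, and Borwein \cite{Bor83} showed that distinct real poles do not help. Recently, Xue and Zhang \cite{XZ26} determined the exact order $k^{-1/2}(\sqrt2-1)^k$, and G\"uttel and Shao \cite{GS25} extended Andersson's result to time intervals. Entrywise accurate algorithms of a different kind exist for matrices with the sign pattern of $A$ (cf.~\cite{XY13}). We are not aware of an earlier result that determines the worst-case maximum norm error of a rational Krylov method for the heat equation.

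We show that the answer to our question is negative, and we determine by how much. The worst-case pixel error \emph{grows} exponentially with $k$. For $\gamma=ck$ with $0<c\le2$, its $k$-th root tends to
\begin{equation}\label{rho}
 \rho(c)=e^{c/2}\max\Big\{1,\frac{2}{ec}\Big\}.
\end{equation}
For Andersson's shift, this is $\rho(1/\sqrt2)=1.481\ldots$. The minimum of $\rho$ is
\[
 \rho(2/e)=e^{1/e}=1.444\ldots,
\]
and our main result is that no choice of $k$ positive shifts, equal or not, leads to a smaller rate. As in \cite{GL}, the shifts of $tA$ may depend on $k$, but not on the picture or on $t$. The lower bound holds at all sufficiently large times, in exact arithmetic, and for an all-white picture. Only the mask is chosen badly. The pictures are very large, so the results limit what can be proved about the method and do not conflict with the experiments in \cite{GL}.

The cause of the divergence is that the decoder interpolates $e^{-x}$ at Ritz values which are computed from the whole picture. A large part of the mask can make them cluster, while a small part elsewhere responds to frequencies at which the resulting interpolant is huge.

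The paper is organised as follows. Section~\ref{sec:disc} fixes the notation. An upper bound for the pixel error is proved in Section~\ref{sec:upper}. In Section~\ref{sec:masks}, we construct masks with prescribed Ritz values, and in Section~\ref{sec:lower}, we derive the matching lower bound for arbitrary positive shifts. The size of the pictures is discussed in Section~\ref{sec:size}, and Section~\ref{sec:conclusion} contains a brief conclusion.

\section{Discretisation and decoding}\label{sec:disc}
A \emph{compressed picture} consists of a rectangular grid of pixels, a non-empty proper subset $K$ of stored pixels, and values $b_j\in[0,1]$ for $j\in K$. It is \emph{white} if all these values are one. Neither the heat equation nor the decoder alters the stored pixels. From now on, all vectors are therefore indexed by the pixels $i\notin K$. With $j\sim i$ running over the horizontal and vertical neighbours of $i$ in the grid, let
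\[
 (L\vec{v})_i=\sum_{j\sim i,\ j\notin K}(v_i-v_j)+\sum_{j\sim i,\ j\in K}v_i,
 \qquad g_i=\sum_{j\sim i,\ j\in K}b_j,\qquad X=tL .
\]
In the notation of \cite{GL}, $L=-A_{\rm sym}$ and $\vec{g}=\vec{b}_{\rm sym}$, so that $\|\vec{g}\|_2=\|A\vec{b}\|_2$. The matrix $L$ is symmetric and positive definite, with $\|L\|_\infty\le8$ and $\|e^{-X}\|_\infty\le1$. The steady state $\vec{u}=L^{-1}\vec{g}$ has entries in $[0,1]$. For a white picture, it is the vector $\vec{1}$ of all ones. The exact solution reads
\[
 \vec{y}(t)=t\varphi_1(-X)\vec{g}=\vec{u}-e^{-X}\vec{u}.
\]

For $k\ge1$ and shifts $\gamma_1,\ldots,\gamma_k>0$, we put
\[
 q(x)=\prod_{j=1}^k(x+\gamma_j),\qquad F(x)=q(x)e^{-x},\qquad
 \mathcal{Q}=\{p(X)q(X)^{-1}\vec{g}\mid\deg p\le k\}.
\]
Let the columns of $V$ be an orthonormal basis of $\mathcal{Q}$, and let $S=V^TXV$. The eigenvalues of $S$ are the \emph{Ritz values}, and the decoded picture is
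\[
 \vec{f}=tV\varphi_1(-S)V^T\vec{g}.
\]
For equal shifts, this is the method of Grimm and Liang with a subspace of dimension $m=k+2$, by Theorem~1 in \cite{GL}. We measure its pixelwise error by
\[
 \Lup(q)=\sup_{t>0}\ \sup_{\text{all pictures}}\|\vec{y}(t)-\vec{f}\|_\infty,
 \qquad
 \Llow(q)=\liminf_{t\to\infty}\ \sup_{\text{white pictures}}\|\vec{y}(t)-\vec{f}\|_\infty,
\]
where the pictures may have any size and any mask. Clearly, $\Llow(q)\le\Lup(q)$. We will bound $\Lup$ from above and $\Llow$ from below.

Divided differences are written with square brackets, $\Lag_k^{(\alpha)}$ are the Laguerre polynomials, $\Lag_k=\Lag_k^{(0)}$, and $\|\cdot\|_{[0,1]}$ is the supremum norm on $[0,1]$. The letter $C$ denotes absolute constants. We often use Markov's inequality $\|p'\|_{[0,1]}\le2d^2\|p\|_{[0,1]}$ for polynomials of degree $d$.

The first lemma is the familiar interpolation property of rational Krylov methods (cf.~\cite{Gue13}), together with one fact that is special to inpainting.

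\begin{lemma}\label{lem:interp}
If $\dim\mathcal{Q}\le k$, then $\vec{f}=\vec{y}(t)$. Otherwise, there are $k+1$ distinct positive Ritz values, the largest of which is at least $t$, and
\[
 \vec{y}(t)-\vec{f}=\frac{P-F}{q}(X)\,\vec{u},
\]
where $P$ is the polynomial of degree at most $k+1$ that interpolates $F$ at $0$ and at the Ritz values.
\end{lemma}
\begin{proof}
The space $\mathcal{Q}$ is a polynomial Krylov space for $X$ and $\vec{v}=q(X)^{-1}\vec{g}$, and it contains $\vec{g}$. If its dimension is at most $k$, it is invariant under $X$ and the approximation is exact. Otherwise, $S$ is similar to an unreduced symmetric tridiagonal matrix and has distinct eigenvalues. We have $p(X)\vec{v}=Vp(S)V^T\vec{v}$ for $\deg p\le k$. The choice $p=q$ gives $V^T\vec{g}=q(S)V^T\vec{v}$, and hence $(p/q)(X)\vec{g}=V(p/q)(S)V^T\vec{g}$. Let $p/q$ interpolate $\varphi_1(-x)$ at the Ritz values. Then
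\[
 \vec{f}=t(p/q)(X)\vec{g}=X(p/q)(X)\vec{u},
\]
and $P(x)=q(x)-xp(x)$ has the stated properties.

Finally, $\vec{g}$ vanishes at all pixels without a stored neighbour. The definition of $L$ thus gives $\vec{g}^TL\vec{g}\ge\vec{g}^T\vec{g}$. Since $\vec{g}\in\mathcal{Q}$, the largest Ritz value is at least $t$.
\end{proof}

\section{An upper bound for the pixel error}\label{sec:upper}
In this section, $q(x)=(x+\gamma)^k$. In the variable $y=\gamma/(\gamma+x)$, the decoder performs polynomial interpolation. We first bound the interpolant for all possible nodes.

\begin{lemma}\label{lem:scalar}
Let the polynomial $Q$ of degree at most $k+1$ interpolate $\psi(y)=ye^{\gamma-\gamma/y}$ at $k+2$ points of $(0,1]$. Then
\[
 \|Q\|_{[0,1]}\le Ck^2(1+\gamma^2)B,\qquad B=\rho\Big(\frac{\gamma}{k+3}\Big)^{k+3}.
\]
\end{lemma}
\begin{proof}
Let $n=k+2$ and $h(s)=s^ke^{-\gamma s}$. Rodrigues' formula gives $h^{(n)}(s)=k!\,\gamma^2\Lag_k^{(2)}(\gamma s)e^{-\gamma s}$. Moreover,
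\[
 \frac{d^n}{dy^n}\big(y^{n-1}h(1/y)\big)=(-1)^ny^{-n-1}h^{(n)}(1/y),
\]
and $|\Lag_k^{(2)}(a)|\le\binom{k+2}{2}e^{a/2}$ for $a\ge0$ (cf.~\cite[18.14.8]{DLMF}). For $0<y\le1$, it follows that
\begin{equation}\label{psider}
 \frac{|\psi^{(n)}(y)|}{n!}\le\frac{\gamma^2}{2}\,\frac{e^{\gamma-\gamma/(2y)}}{y^{n+1}}
 \le\frac{\gamma^2}{2}\,\frac{B}{\max\{y,1-y\}^{n+1}} .
\end{equation}
With $s=(1-y)/y$, the second inequality says that $e^{\gamma/2}e^{-\gamma s/2}\max\{1,s\}^{k+3}\le B$. This holds because $s^{k+3}e^{-\gamma s/2}$ is largest at $s=2(k+3)/\gamma$.

Let $z_1,\ldots,z_n$ be the nodes, and fix $z_0\in(0,1)$. The affine function $l(y)=z_0(1-y)+(1-z_0)y$ is positive on $[0,1]$ and satisfies
\[
 |z_0-y|\le l(y)\le\max\{y,1-y\}.
\]
By the Hermite--Genocchi formula, $\psi[z_0,\ldots,z_n]$ is the mean of $\psi^{(n)}(\sum\tau_iz_i)/n!$ over the simplex $\tau_i\ge0$, $\sum\tau_i=1$. The mean of $l(\sum\tau_iz_i)^{-n-1}$ is $\prod_i l(z_i)^{-1}$. This is clear for constant $l$, and otherwise it is the Hermite--Genocchi formula for $1/l$. Hence \eqref{psider} yields
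\[
 |\psi(z_0)-Q(z_0)|=|\psi[z_0,\ldots,z_n]|\prod_{i=1}^n|z_0-z_i|
 \le\frac{\gamma^2B}{2\,l(z_0)}=\frac{\gamma^2B}{4z_0(1-z_0)} .
\]
For $\delta=1/(4(k+1)^2)$, Markov's inequality shows that $\|Q\|_{[0,1]}\le2\max_{[\delta,1-\delta]}|Q|$. Since $|\psi|\le1\le B$, the lemma follows.
\end{proof}

The passage from the spectrum to the maximum norm costs only a factor of the order of the degree. The proof combines a Euclidean bound near a pixel with decay far from it, as is customary for spectral multipliers (cf.~\cite{DOS02}).

\begin{lemma}\label{lem:calculus}
Let $\tau>0$ and $Y=(I+\tau L)^{-1}$. For every mask and every polynomial $p$ of degree at most $d$,
\[
 \|Yp(Y)\|_\infty\le C(d+1)\|p\|_{[0,1]} .
\]
\end{lemma}
\begin{proof}
We extend the mask and all vectors to $\mathbb{Z}^2$ by repeated reflection in the sides of the picture. On the extended vectors, $L$ acts as $4I-J$, where $J$ is the adjacency matrix of the unstored pixels of $\mathbb{Z}^2$. It therefore suffices to consider
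\[
 Y=\sum_{j\ge0}\frac{\tau^jJ^j}{(1+4\tau)^{j+1}} .
\]
This operator is self-adjoint on $\ell^2$ with spectrum in $[0,1]$. Entrywise, $0\le Y\le Y_0$, where $Y_0$ belongs to the lattice without stored pixels. Let $\|p\|_{[0,1]}=1$ and $r=\sqrt{1+\tau}$. We have to bound the $\ell^1$-norm of $\vec{w}=p(Y)Y\vec{e}_i$ for each pixel $i$. By Parseval's identity,
\[
 \|\vec{w}\|_2^2\le\|Y_0\vec{e}_i\|_2^2
 =\frac{1}{4\pi^2}\int_{[-\pi,\pi]^2}\frac{d\xi}{\big(1+4\tau\sin^2\frac{\xi_1}{2}+4\tau\sin^2\frac{\xi_2}{2}\big)^2}\le\frac{C}{r^2}.
\]
By the Cauchy--Schwarz inequality, the square with centre $i$ and half side $6(d+1)r$ contributes at most $C(d+1)$ to $\|\vec{w}\|_1$.

For $\alpha=1/(2r)$ and either coordinate $z_\nu$ of $z\in\mathbb{Z}^2$, the series for $Y_0$ gives
\[
 \sum_{z}(Y_0)_{0z}\,e^{\pm\alpha z_\nu}=\frac{1}{1-2\tau(\cosh\alpha-1)}\le2 .
\]
The entries of $Y_0^j\vec{e}_i$ outside the square thus sum to at most $4\cdot2^je^{-3(d+1)}$. By Bernstein's lemma, $|p|\le6^d$ on the unit disk, so the coefficients of $p$ are bounded by $6^d$. The pixels outside the square therefore contribute at most $16\cdot12^de^{-3(d+1)}\le1$.
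\end{proof}

\begin{theorem}\label{thm:upper}
For all $k\ge1$, $\gamma>0$ and $q(x)=(x+\gamma)^k$,
\[
 \Lup(q)\le Ck^7(1+\gamma^2)\,\rho\Big(\frac{\gamma}{k+3}\Big)^{k+3}.
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:interp}, it suffices to bound $\|(P/q)(X)\|_\infty$. Let $\tau=t/\gamma$ and $y=\gamma/(\gamma+x)$. Then $Q(y)=yP(x)/q(x)$ is an interpolation polynomial as in Lemma~\ref{lem:scalar}. We write $Q(y)=Q(0)+Q'(0)y+y^2p(y)$, so that
\[
 (P/q)(X)=Q(0)(I+\tau L)+Q'(0)I+Yp(Y),\qquad \|p\|_{[0,1]}\le\|Q''\|_{[0,1]} .
\]
The largest Ritz value gives a node $y_0\le1/(1+\tau)$. As $0\le Q(y_0)=\psi(y_0)\le y_0$, we have $|Q(0)|\le y_0(1+\|Q'\|_{[0,1]})$. The maximum norm of the first term is therefore at most $8(1+\|Q'\|_{[0,1]})$, independently of $t$. Markov's inequality and Lemma~\ref{lem:calculus} now give $\|(P/q)(X)\|_\infty\le Ck^5(1+\|Q\|_{[0,1]})$, and Lemma~\ref{lem:scalar} completes the proof.
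\end{proof}

\section{Masks with prescribed Ritz values}\label{sec:masks}
It is well known that Ritz values can be steered by the starting vector (cf.~\cite{Scott79}). For a white picture, we have no such freedom, since the mask determines both $L$ and $\vec{g}$. We use sparse lattices of stored pixels instead. As in the crushed ice problem (cf.~\cite{RT75}), such a lattice acts like a constant absorption term. The \emph{cell} of side $\ell$ is the $\ell\times\ell$ picture in which only one corner pixel is stored.

\begin{lemma}\label{lem:cell}
Let $\theta>0$, and let $X=tL$ belong to the cell of side $\ell=\lceil(\pi t/(\theta\log t))^{1/2}\rceil$. Let $\mu$ be the spectral measure of $X$ for the vector $\vec{1}/\|\vec{1}\|_2$. As $t\to\infty$, the smallest atom of $\mu$ tends to $\theta$, its mass tends to one, and the second smallest atom tends to infinity. Moreover, $\mu$ has at least $\ell-1$ atoms.
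\end{lemma}
\begin{proof}
The matrix $L$ arises from the Neumann Laplacian of the full $\ell\times\ell$ grid by deleting one row and column. For $0\le a,b<\ell$, the eigenvalues $\nu_{ab}$ of this Laplacian and the corner values $\phi_{ab}>0$ of its orthonormal eigenvectors are given by
\[
 \nu_{ab}=4\sin^2\frac{\pi a}{2\ell}+4\sin^2\frac{\pi b}{2\ell},\qquad
 \phi_{ab}^2=\frac{\epsilon_a\epsilon_b}{\ell^2}\cos^2\frac{\pi a}{2\ell}\cos^2\frac{\pi b}{2\ell},
\]
where $\epsilon_0=1$ and $\epsilon_a=2$ otherwise. Let $\sum'$ omit $(a,b)=(0,0)$. Comparison with the sum of $4/(\pi^2(a^2+b^2))$ over $1\le a,b<\ell$ shows that
\[
 G={\sum}'\phi_{ab}^2/\nu_{ab}\sim\tfrac{2}{\pi}\log\ell .
\]
A vector with coefficients $v_{ab}$ in this eigenbasis vanishes at the corner if and only if $v_{00}=-\ell\sum'\phi_{ab}v_{ab}$. In terms of its energy $\mathcal{E}=\sum'\nu_{ab}v_{ab}^2$, we then have
\[
 v_{00}^2\le\ell^2G\,\mathcal{E},\qquad {\sum}'v_{ab}^2\le\ell^2\mathcal{E}/4,
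\]
with equality in the first estimate if $v_{ab}=\phi_{ab}/\nu_{ab}$ for $(a,b)\ne(0,0)$. The smallest eigenvalue $\lambda$ of $L$ therefore satisfies $\ell^2G\le1/\lambda\le\ell^2(G+1/4)$, and so $t\lambda\to\theta$. Its normalised eigenvector has $\sum'v_{ab}^2\le1/(4G)\to0$ and thus becomes parallel to $\vec{1}$. By interlacing, the second eigenvalue of $X$ is at least $t\nu_{10}\ge4t/\ell^2\to\infty$.

For $1\le p<\ell$, the vector $L^p\vec{1}$ vanishes at grid distance greater than $p$ from the corner, but not at distance $p$. These $\ell-1$ vectors are linearly independent, which proves the last statement.
\end{proof}

\begin{lemma}\label{lem:real}
Let the shifts be arbitrary positive numbers, let $1\le j\le k-1$, and let $\theta_1,\ldots,\theta_j\ge0$. Let $P$ be the Hermite interpolation polynomial of degree at most $j$ for $F$ at $0,\theta_1,\ldots,\theta_j$. Then
\[
 |P(x)-F(x)|\le\Llow(q)\,q(x)\qquad\mbox{for all } x>0 .
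\]
\end{lemma}
\begin{proof}
By continuity, we may assume that the $\theta_i$ are positive and distinct. Put $\theta_0=x$, and fix a large $t$. For $i=0,\ldots,j$, let $\ell_i$ and $\mu_i$ belong to $\theta_i$ as in Lemma~\ref{lem:cell}, and let $\lambda_i$ be the smallest atom of $\mu_i$.

We form square patches of cells in which adjacent cells are mirror images of each other. Patch $0$ consists of $n\times n$ cells of side $\ell_0$. For $i\ge1$, patch $i$ consists of $n^2\times n^2$ cells of side $\ell_i$. We place the patches in a white picture so that they do not touch, and we store all pixels outside the patches. Then $\vec{u}=\vec{1}$, and $X$ is block diagonal with one block for each patch.

We first let $n\to\infty$. At a pixel whose distance from the edge of its patch exceeds $p$, the entry of $X^p\vec{1}$ is the same as in a single cell, by reflection. All entries are bounded by $(8t)^p$. Hence the moments of the normalised spectral measure of $\vec{1}$ on patch $i$ converge to those of $\mu_i$. All these measures live on $[0,8t]$, so they converge weakly. Since patch $0$ is negligible in size, the measure of the whole picture converges to
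\[
 \mu=\sum_{i=1}^j\alpha_i\mu_i,\qquad \alpha_i=\frac{\ell_i^2-1}{\sum_{h=1}^j(\ell_h^2-1)} .
\]
Because $t\vec{g}=X\vec{1}$, the Ritz values are those of multiplication by $\xi$ on the space
\[
 \mathcal{V}=\{\xi p(\xi)/q(\xi)\mid\deg p\le k\}
\]
with the $L^2$ inner product of the spectral measure. For large $t$, the measure $\mu$ has at least $k+1$ atoms, all positive, so its Gram matrix on $\mathcal{V}$ is invertible. The Ritz values therefore converge to the $k+1$ Ritz values for $\mu$. Let $P_t$ interpolate $F$ at these and at $0$. The largest pixel error is at least the root mean square error over the unstored pixels of patch $0$. Lemma~\ref{lem:interp} thus gives
\begin{equation}\label{probe}
 \sup_{\text{white pictures}}\|\vec{y}(t)-\vec{f}\|_\infty^2
 \ge\int\Big(\frac{P_t-F}{q}\Big)^2d\mu_0
 \ge\mu_0(\{\lambda_0\})\Big(\frac{P_t(\lambda_0)-F(\lambda_0)}{q(\lambda_0)}\Big)^2 .
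\end{equation}

Now let $t\to\infty$. The masses of $\mu$ at $\lambda_1,\ldots,\lambda_j$ stay away from zero. The rest of $\mu$ has mass $o(1)$ and lies in an interval $[T,\infty)$ with $T\to\infty$. For $1\le i\le j$, consider
\[
 v_i(\xi)=\frac{\xi}{q(\xi)}\prod_{1\le h\le j,\ h\ne i}(\xi-\lambda_h)\in\mathcal{V}.
\]
Its norm in $L^2(\mu)$ stays away from zero. The function $(\xi-\lambda_i)v_i(\xi)$ vanishes at $\lambda_1,\ldots,\lambda_j$, and it is bounded on $[0,\infty)$ uniformly in $t$, because $j+1\le k$. Its norm therefore tends to zero, and hence some Ritz value tends to $\theta_i$. By interlacing, at most $j$ Ritz values lie below $T$. The other $k+1-j$ Ritz values thus tend to infinity.

In the variable $y=1/(1+\xi)$, the polynomial $y^{k+1}P_t(\xi)$ interpolates $y^{k+1}F(\xi)$. The latter function is smooth on $[0,1]$ and vanishes to infinite order at $y=0$. Hermite interpolation depends continuously on the nodes, and $k+1-j$ nodes tend to $y=0$. The polynomial $y^{k+1}P(\xi)$ satisfies all limiting conditions, since it is divisible by $y^{k+1-j}$. Hence $P_t\to P$. As $\lambda_0\to x$ and $\mu_0(\{\lambda_0\})\to1$, the lemma follows from \eqref{probe}.
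\end{proof}

We illustrate the lemma for equal shifts and $k\ge3$. If all $\theta_i$ are zero, the interpolants for $j=k-1$ and $j=k-2$ are Taylor polynomials of $F$. By Rodrigues' formula, they differ by $\gamma\Lag_{k-1}^{(1)}(\gamma)x^{k-1}$. At $x=(k-1)\gamma$, we obtain
\[
 \Llow(q)\ge\frac{|\Lag_{k-1}^{(1)}(\gamma)|}{2ek}.
\]
The most accurate entry of Table~1 in \cite{GL} is $k=20$, $\gamma=16$, with $E=8.3\cdot10^{-11}$. Since $\Lag_{19}^{(1)}(16)=332.56\ldots$, we have $\Llow(q)>3$ for these parameters. At every sufficiently large time, there is thus a white picture in which some pixel is wrong by more than three times the whole grey range.

\section{Divergence for arbitrary positive shifts}\label{sec:lower}
In view of Lemma~\ref{lem:real}, we need a large Taylor coefficient of $F$ of high order. For distinct shifts, we can no longer rely on Laguerre polynomials. We use a saddle point formula instead, which rests on the fact that all zeros of $F$ are real. It is a discrete form of the transport along straight characteristics that is known from the repeated differentiation of polynomials (cf.~\cite{Ste19,HK23}). Throughout this section, $k$ is large and $n=k-2$. All $O$- and $o$-terms refer to $k\to\infty$ and are \emph{uniform in the shifts}.

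\begin{lemma}\label{lem:saddle}
Let $\Im\zeta=k^{7/8}$. There is a point $z_0$ in the upper half-plane such that $\omega=F(z_0)/F'(z_0)$ has positive imaginary part and
\[
 z_0=\zeta+k\omega+O(k^{5/8}),\qquad
 \frac{|F^{(n)}(\zeta)|}{n!}=e^{O(\sqrt k)}\,\frac{|F(z_0)|}{|k\omega|^k}.
\]
\end{lemma}
\begin{proof}
By Rolle's theorem, $e^zF^{(j)}(z)$ is a polynomial of degree $k$ with real zeros $r_1,\ldots,r_k$. The quotient $h_j=F^{(j)}/F^{(j+1)}$ satisfies
\[
 \frac{1}{h_j(z)}=-1+\sum_i\frac{1}{z-r_i},\qquad
 \Im\frac{1}{h_j(z)}=-\Im z\sum_i\frac{1}{|z-r_i|^2},
\]
so it maps the upper half-plane into itself. Let $\Im z\ge k^{7/8}$. Then $|1/h_j(z)|\le1+k^{1/8}$, and the Cauchy--Schwarz inequality gives $|1+1/h_j(z)|^2\le k^{1/8}/|h_j(z)|$. The left-hand side of the last estimate is at least $1/4$ if $|h_j(z)|\ge2$. Therefore
\begin{equation}\label{hbound}
 \tfrac12k^{-1/8}\le|h_j(z)|\le4k^{1/8}.
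\end{equation}
Carath\'eodory's inequality on the disk with centre $z$ and radius $\Im z$ yields
\begin{equation}\label{cara}
 |h_j^{(p)}(z)|/p!\le2|h_j(z)|\,k^{-7p/8},\qquad p\ge1 .
\end{equation}
In particular, $h_j'(z)=O(k^{-3/4})$. Put $\delta=h_{j+1}(z)$. The identity $h_j'=1-h_j/h_{j+1}$ means that
\[
 h_j(z)+\delta h_j'(z)=\delta .
\]
Since $|\delta|k^{-7/8}\le4k^{-3/4}$, Taylor expansion with \eqref{cara} shows that $h_j=\delta(1+O(k^{-3/4}))$ on the segment from $z$ to $z+\delta$, and that at its end
\begin{equation}\label{step1}
 h_j(z+\delta)=\delta\,(1+O(k^{-3/2})).
\end{equation}
The logarithmic derivative $1/h_j$ of $F^{(j)}$ has the integral $1+O(k^{-3/4})$ over this segment. With $F^{(j)}(z)=h_j(z)F^{(j+1)}(z)$, we find
\begin{equation}\label{step2}
 F^{(j)}(z+\delta)=e\,\delta\,F^{(j+1)}(z)\,(1+O(k^{-3/4})).
\end{equation}

Now let $z_n=\zeta$ and $z_j=z_{j+1}+h_{j+1}(z_{j+1})$ for $j=n-1,\ldots,0$. The imaginary part increases in each step, so the above estimates apply throughout. By \eqref{step1}, $h_j(z_j)=\omega(1+O(k^{-1/2}))$ for all $j$, where $\omega=h_0(z_0)$. Summing the steps gives the formula for $z_0$. Multiplying the relations \eqref{step2} gives $|F(z_0)|=e^{O(\sqrt k)}|e\omega|^n|F^{(n)}(\zeta)|$. Stirling's formula and \eqref{hbound} complete the proof.
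\end{proof}

We summarise the shifts in a single number. Let
\begin{equation}\label{defc}
 \beta_j=\frac{\gamma_j+1}{k},\qquad w_j=1+\frac{\beta_j}{k},\qquad
 W=\prod_{j=1}^kw_j,\qquad c(q)=\Big(\prod_{j=1}^k\frac{\beta_j}{w_j}\Big)^{1/k},
\end{equation}
and $\hat c=\min\{c(q),2\}$. Thus $c(q)$ is the geometric mean of the numbers $\gamma_j/k$, with very small and very large ones cut off. We have
\begin{equation}\label{qvalues}
 q(1)=(c(q)k)^k\,W,\qquad q(k^2+1)=k^{2k}\,W .
\end{equation}

\begin{lemma}\label{lem:value}
For $a=0$ and for $a=2$, there is a $\theta\in[ak,ak+k^{15/16}]$ with
\[
 \frac{|F^{(n)}(\theta)|}{n!}\ge W\exp\Big(\frac{\hat c-a}{2}\,k-o(k)\Big).
\]
\end{lemma}
\begin{proof}
Let $\zeta=ak+(1+\mathrm{i})k^{7/8}$. The distance of $\zeta$ from the interval is $O(k^{-1/16})$ times the length of the interval. By Bernstein's lemma, the modulus of the polynomial $e^zF^{(n)}(z)$ at $\zeta$ exceeds its maximum on the interval at most by a factor $\exp(O(k^{31/32}))$. Also, $|e^{\theta-\zeta}|=e^{o(k)}$ on the interval. It thus suffices to prove the estimate with $\zeta$ in place of $\theta$.

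Take $z_0$ and $\omega$ from Lemma~\ref{lem:saddle}, and put $z=(z_0-1)/k$ and $U=-\Re\omega$. Then $z=a+\omega+(1+\mathrm{i})k^{-1/8}+O(k^{-3/8})$. For large $k$, this implies
\begin{equation}\label{zpos}
 z=a+\omega+o(1),\qquad \Re z\ge a-U,\qquad \Im z\ge\Im\omega>0 .
\end{equation}
For vectors indexed by $j=1,\ldots,k$, we write $\langle\cdot\rangle$ for the arithmetic mean and $\|v\|=\langle|v|^2\rangle^{1/2}$. Products of such vectors are taken entrywise. Let $s_j=\omega/(z+\beta_j)$. The definition of $\omega$ reads $\langle1/(z+\beta)\rangle=1+1/\omega$. This equation and its imaginary part give
\begin{equation}\label{smom}
 \langle s\rangle=1+\omega,\qquad \|s\|^2=\frac{\Im\omega}{\Im z}\le1 .
\end{equation}
Hence $|1+\omega|\le1$, that is, $|\omega|^2\le2U$. In particular, $0\le U\le2$ and $z=O(1)$.

Put $\sigma_j=|s_j|w_j$ and $d=-\langle\log\sigma\rangle$. As $z_0+\gamma_j=k(z+\beta_j)$, Lemma~\ref{lem:saddle} yields
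\[
 \frac1k\log\frac{|F^{(n)}(\zeta)|}{n!\,W}=U-a+d+o(1).
\]
It remains to show that
\begin{equation}\label{goal}
 U+d\ge\frac{a+\hat c}{2}-o(1).
\end{equation}
From $\beta s=\omega-zs$, we obtain $\|\beta s\|=O(1)$. Therefore $\|\sigma-|s|\|=O(1/k)$. The inequality between the geometric and the arithmetic mean gives
\begin{equation}\label{amgm}
 e^{-d}\le\langle\sigma\rangle\le1+o(1),\qquad
 \hat c\,e^{-d}\le c(q)e^{-d}\le\langle\beta|s|\rangle .
\end{equation}
In particular, $d\ge-o(1)$.

Let $a=0$. By \eqref{zpos}, $\beta s=\omega(1-s)+o(1)s$, and by \eqref{smom}, $\|1-s\|^2\le2U$. Hence
\[
 \hat c\,(1-d)\le\hat c\,e^{-d}\le\|\beta s\|\le2U+o(1).
\]
This gives $U+d\ge\hat c/2+(1-\hat c/2)d-o(1)$, which implies \eqref{goal}.

Let $a=2$. Then $\xi=\Re z\ge2-U\ge0$. We average the identities $|\omega|^2=|s_j|^2|z+\beta_j|^2$ and use \eqref{smom} to obtain
\[
 U^2+(\Im\omega)^2=\|(\xi+\beta)s\|^2+\Im z\,\Im\omega .
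\]
With \eqref{zpos} and \eqref{amgm}, we conclude that
\[
 U\ge\|(\xi+\beta)s\|\ge\xi\langle\sigma\rangle+\langle\beta|s|\rangle-o(1)\ge(2-U+\hat c)\,e^{-d}-o(1).
\]
Thus $U\ge(2+\hat c)/(1+e^d)-o(1)$. Since $1/(1+e^d)\ge1/2-|d|/4$ and $2+\hat c\le4$, we find
\[
 U+d\ge\frac{2+\hat c}{2}+d-|d|-o(1).
\]
As $d\ge-o(1)$, this is \eqref{goal}.
\end{proof}

\begin{theorem}\label{thm:lower}
Uniformly in all positive shifts $\gamma_1,\ldots,\gamma_k$, with $c(q)$ from \eqref{defc}, we have
\[
 \Llow(q)\ge e^{-o(k)}\rho\big(\min\{c(q),2\}\big)^k\ge\big(e^{1/e}-o(1)\big)^k\qquad\mbox{as } k\to\infty .
\]
\end{theorem}
\begin{proof}
For $\theta\ge0$, let $P_j$ interpolate $F$ at $0$ and $j$ times at $\theta$. By Newton's formula,
\[
 P_j(x)-P_{j-1}(x)=D_j\,x(x-\theta)^{j-1},\qquad D_j=F[0,\underbrace{\theta,\ldots,\theta}_{j}] .
\]
For $2\le j\le k-1$ and $x>0$, the modulus of this difference is at most $2\Llow(q)q(x)$, by Lemma~\ref{lem:real}. The recursion for divided differences gives $F^{(n)}(\theta)/n!=D_n+\theta D_{n+1}$. Since $n+1=k-1$, it follows that
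\[
 \Llow(q)\ge\frac{|F^{(n)}(\theta)|}{n!}\cdot\frac{x\,|x-\theta|^n}{2q(x)\,(|x-\theta|+\theta)} .
\]
We use this twice: with $x=k^2+1$ and the $\theta$ of Lemma~\ref{lem:value} for $a=0$, and with $x=1$ and the $\theta$ for $a=2$. By \eqref{qvalues}, the factor $W$ cancels in both cases, and we obtain
\[
 \Llow(q)\ge e^{\hat ck/2-o(k)},\qquad
 \Llow(q)\ge e^{\hat ck/2-o(k)}\Big(\frac{2}{e\,c(q)}\Big)^k .
\]
The larger of the two bounds is $e^{-o(k)}\rho(\hat c)^k$. Finally, $\rho$ decreases on $(0,2/e]$ and increases on $[2/e,\infty)$, so that $\rho\ge e^{1/e}$.
\end{proof}

The upper and the lower bound match.

\begin{theorem}\label{thm:rate}
If $q(x)=(x+\gamma)^k$ and $\gamma/k\to c\in(0,2]$, then
\[
 \lim_{k\to\infty}\Llow(q)^{1/k}=\lim_{k\to\infty}\Lup(q)^{1/k}=\rho(c).
\]
With the infimum taken over all choices of $k$ positive shifts,
\[
 \lim_{k\to\infty}\ \inf_q\,\Llow(q)^{1/k}=\lim_{k\to\infty}\ \inf_q\,\Lup(q)^{1/k}=e^{1/e}.
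\]
\end{theorem}
\begin{proof}
In the first case, $c(q)\to c$. Since $\rho$ is continuous, the first statement follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}. The second follows from Theorem~\ref{thm:lower} and the first statement for $c=2/e$.
\end{proof}

The growth is due to the projection and not to the subspace. For $\gamma=k$, the space $\mathcal{Q}$ contains the result $\vec{u}-(I+X/k)^{-k}\vec{u}$ of $k$ implicit Euler steps, whose pixel error never exceeds one. The Krylov approximation from the same space diverges at the rate $\rho(1)=\sqrt e$.

\section{The size of the pictures}\label{sec:size}
Lemma~\ref{lem:real} gives no bound for the number of pixels. We now describe explicit pictures of exponential size with an exponentially large error. In exchange, the rate is smaller, the stored values are not all white, and the time is proportional to $k$. Let
\[
 \rho_0(c)=\frac{4-c}{c}\,e^{c-2},\qquad 0<c<2 .
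\]
We have $\rho_0(c)>1$, because $\log\frac{2+s}{2-s}>s$ for $s=2-c$. For example, $\rho_0(1/\sqrt2)=1.27\ldots$.

\begin{theorem}\label{thm:size}
Let $0<c<2$ and $1<r<\rho_0(c)$. There is a constant $C_0>1$, depending on $c$ and $r$, with the following property. For all large $k$, the repeated shift $\gamma=ck$ and the time $t=(4k+2-\gamma)/2$, some compressed picture with at most $C_0^k$ pixels satisfies
\[
 \|\vec{y}(t)-\vec{f}\|_\infty\ge r^k .
\]
\end{theorem}
\begin{proof}
Choose $\varepsilon>0$ with $r<e^{-\varepsilon}\rho_0(c)$ and an integer $M\ge2$ with $3\pi^2/M^2<\varepsilon$. Let $n=M(k+1)-1$ and
\[
 g_i=\sin\phi_i+\sum_{p=2}^{k+1}\frac{\sin(p\phi_i)}{pk},\qquad \phi_i=\frac{\pi i}{n+1},\qquad i=1,\ldots,n .
\]
Since $|\sin p\phi|\le p\sin\phi$ on $[0,\pi]$, we have $0\le g_i\le2$. A \emph{corridor} is a row of $n$ unstored pixels in its own frame of stored pixels. The frame has the value $g_i/2$ above and below the $i$-th pixel and is black elsewhere. Our picture is a stack of $J$ corridors and one $k\times k$ square of unstored pixels in a white frame. It is filled up with stored pixels to a rectangle with $(n+2)(3J+k+2)$ pixels.

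We first locate the Ritz values. On a corridor, $L$ is tridiagonal with entries $-1,4,-1$, and $\vec{g}$ has the entries $g_i$. Thus $\vec{g}$ has a component of norm at least $1/(k(k+1))$ for each of the eigenvalues
\[
 \lambda_p=2t+4t\sin^2\frac{\pi p}{2n+2},\qquad p=1,\ldots,k+1,
\]
of $X$, and no other components. With $\lambda_0=2t$, we have for $0\le i,p\le k+1$
\begin{equation}\label{gaps}
 |\lambda_p-\lambda_i|=4t\sin\frac{\pi(p+i)}{2n+2}\sin\frac{\pi|p-i|}{2n+2}\ge\frac{4t(p-i)^2}{(n+1)^2}.
\end{equation}
For $1\le p\le k+1$, let the following products run over $1\le i\le k+1$, $i\ne p$, and put
\[
 \vec{v}_p=q(X)^{-1}\prod(X-\lambda_iI)\,\vec{g}\in\mathcal{Q}.
\]
From \eqref{gaps} and $\prod|p-i|\ge k!/2^k$, we obtain $\prod|\lambda_p-\lambda_i|\ge(t/(eM)^2)^k$. The residual $(X-\lambda_pI)\vec{v}_p$ vanishes on all corridors. The spectrum of $X$ lies in $[0,8t]$, and $t$ and $\gamma$ are of order $k$. Hence
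\[
 \|\vec{v}_p\|_2\ge\sqrt J\,C_1^{-k},\qquad \|(X-\lambda_pI)\vec{v}_p\|_2\le C_1^k,
\]
where $C_1$ depends only on $c$ and $M$. We choose $J=\lceil k^4C_1^{4k}\rceil$, so that the picture has at most $C_0^k$ pixels for a suitable $C_0$. Then there is a Ritz value within $k^{-2}$ of each of $\lambda_1,\ldots,\lambda_{k+1}$. The gaps in \eqref{gaps} are at least of order $1/k$, and $\lambda_{k+1}\le2t+\pi^2t/M^2$. For large $k$, we have thus found all $k+1$ Ritz values $\theta_1,\ldots,\theta_{k+1}$, and they lie in $[2t,2t+\varepsilon k]$.

Next, we estimate the polynomial $P$ of Lemma~\ref{lem:interp}. We have $F^{(k)}(x)=k!\,\Lag_k(x+\gamma)e^{-x}$. By Gershgorin's theorem for the Jacobi matrix, the zeros of $\Lag_k$ are smaller than $4k+2=2t+\gamma$. So $(-1)^kF^{(k)}>0$ on $[2t,\infty)$. Integration from infinity shows that $(-1)^jF^{(j)}>0$ there for all $j\le k$. For $H(x)=F(x)/x$, Leibniz' rule then gives
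\begin{equation}\label{signs}
 (-1)^jH^{(j)}(x)\ge|F^{(j)}(x)|/x,\qquad x\ge2t,\quad 0\le j\le k .
\end{equation}
The interpolation conditions show that
\[
 P(x)=F(0)\prod_{i=1}^{k+1}\Big(1-\frac{x}{\theta_i}\Big)+x\sum_{j=0}^kH[\theta_1,\ldots,\theta_{j+1}]\prod_{i=1}^j(x-\theta_i).
\]
For $0<x<2t$, all terms are positive, by \eqref{signs} and the mean value theorem for divided differences. We keep only the term $j=k$. Since $|\Lag_k|$ increases on $[4k+2,\infty)$,
\begin{equation}\label{Plower}
 \frac{P(x)}{q(x)}\ge\frac{x}{2t+\varepsilon k}\,|\Lag_k(4k+2)|\,e^{-2t-\varepsilon k}\Big(\frac{2t-x}{\gamma+x}\Big)^k .
\end{equation}
By the Plancherel--Rotach formula (cf.~\cite[Theorem~8.22.8]{Szego}), $|\Lag_k(4k+2)|$ is of exact order $k^{-1/3}e^{2k}$.

Finally, let $x=8t\sin^2(\pi/(2k+2))$, which is of order $1/k$. The right-hand side of \eqref{Plower} is then $(e^{-\varepsilon}\rho_0(c)+o(1))^k$. This $x$ is an eigenvalue of $X$ with an eigenvector $\vec{v}$ that is positive on the square and zero elsewhere. We scale it to $\vec{v}^T\vec{1}=1$. As $\vec{u}=\vec{1}$ on the square, Lemma~\ref{lem:interp} yields, for large $k$,
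\[
 \|\vec{y}(t)-\vec{f}\|_\infty\ge\vec{v}^T(\vec{y}(t)-\vec{f})=\frac{P(x)}{q(x)}-e^{-x}\ge r^k .\qedhere
\]
\end{proof}

For Andersson's shift, the logarithmic number of solves that \eqref{GLbound} provides for pixelwise accuracy is therefore of the right order.

\begin{corollary}\label{cor:log}
Let $\gamma=k/\sqrt2$, and fix $0<\delta<1$. Let $k(N)$ be the smallest integer such that $\|\vec{y}(t)-\vec{f}\|_\infty\le\delta$ for all $k\ge k(N)$, all compressed pictures with at most $N$ pixels, and all $t\le N^2$. For large $N$, the number $k(N)$ lies between two positive constant multiples of $\log N$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:size}, the error bound fails for $k=\lfloor\log N/\log C_0\rfloor$ if $N$ is large. On the other hand, \eqref{GLbound} bounds the error by $8N^{5/2}E$. It remains to recall why $E$ decays geometrically.

Let $\chi(y)=e^{\gamma-\gamma/y}$. By Andersson's theorem \cite{And81}, there are polynomials $p$ of degree at most $k$ with $\|\chi-p\|_{[0,1]}=(\sqrt2-1+o(1))^k$. Markov's inequality for $p$ and direct differentiation of $\chi$ give $\|\chi''-p''\|_{[0,1]}=O(k^4)$. By Landau's inequality, $\|\chi'-p'\|_{[0,1]}$ decays geometrically, too. For $y=\gamma/(\gamma+x)$, we have $\varphi_1(-x)=y\,\chi[y,1]/\gamma$, and $y\,p[y,1]/\gamma$ is a polynomial in $y$ of degree at most $k$. Hence $E\le\|\chi'-p'\|_{[0,1]}/\gamma$.
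\end{proof}

\section{Conclusion}\label{sec:conclusion}
The Euclidean error bound of Grimm and Liang cannot be improved to pixelwise convergence that is uniform in the picture. For all positive shifts that are fixed in advance and scaled with $1/t$, the worst-case pixel error grows exponentially with the number of solves. The smallest possible rate is $e^{1/e}$, and it is attained by the repeated shift $\gamma=2k/e$. With Andersson's shift and $t\le N^2$, pixelwise accuracy on all pictures with $N$ pixels sets in only after a number of solves of order $\log N$. Complex shifts and shifts that adapt to the picture are not covered by our results.

\begin{thebibliography}{99}

\bibitem{Mainberger11}
Mainberger M, Bruhn A, Weickert J, and Forchhammer S.
\newblock Edge-based compression of cartoon-like images with homogeneous diffusion.
\newblock Pattern Recognition. 2011;{\bf 44}(9):1859--1873.

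\bibitem{GL}
Grimm V, and Liang K.
\newblock An extended Krylov subspace method for decoding edge-based compressed images by homogeneous diffusion.
\newblock arXiv:2109.13607.

\bibitem{vdEH06}
van~den Eshof J, and Hochbruck M.
\newblock Preconditioning Lanczos approximations to the matrix exponential.
\newblock SIAM J Sci Comput. 2006;{\bf 27}(4):1438--1457.

\bibitem{SSV75}
Saff EB, Sch\"onhage A, and Varga RS.
\newblock Geometric convergence to $e^{-z}$ by rational functions with real poles.
\newblock Numer Math. 1975;{\bf 25}(3):307--322.

\bibitem{And81}
Andersson JE.
\newblock Approximation of $e^{-x}$ by rational functions with concentrated negative poles.
\newblock J Approx Theory. 1981;{\bf 32}(2):85--95.

\bibitem{Bor83}
Borwein PB.
\newblock Rational approximations with real poles to $e^{-x}$ and $x^n$.
\newblock J Approx Theory. 1983;{\bf 38}(3):279--283.

\bibitem{XZ26}
Xue F, and Zhang T.
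\newblock Uniform Chebyshev asymptotics for repeated-pole rational approximation of the exponential.
\newblock arXiv:2609.21028.

\bibitem{GS25}
G\"uttel S, and Shao S.
\newblock Concentrated real-pole uniform-in-time approximation of the matrix exponential.
\newblock arXiv:2511.21858.

\bibitem{XY13}
Xue J, and Ye Q.
\newblock Computing exponentials of essentially non-negative matrices entrywise to high relative accuracy.
\newblock Math Comp. 2013;{\bf 82}:1577--1596.

\bibitem{Gue13}
G\"uttel S.
\newblock Rational Krylov approximation of matrix functions: numerical methods and optimal pole selection.
\newblock GAMM-Mitt. 2013;{\bf 36}(1):8--31.

\bibitem{DLMF}
NIST Digital Library of Mathematical Functions.
\newblock \url{https://dlmf.nist.gov}.

\bibitem{DOS02}
Duong XT, Ouhabaz EM, and Sikora A.
\newblock Plancherel-type estimates and sharp spectral multipliers.
\newblock J Funct Anal. 2002;{\bf 196}:443--485.

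\bibitem{Scott79}
Scott DS.
\newblock How to make the Lanczos algorithm converge slowly.
\newblock Math Comp. 1979;{\bf 33}:239--247.

\bibitem{RT75}
Rauch J, and Taylor M.
\newblock Potential and scattering theory on wildly perturbed domains.
\newblock J Funct Anal. 1975;{\bf 18}:27--59.

\bibitem{Ste19}
Steinerberger S.
\newblock A nonlocal transport equation describing roots of polynomials under differentiation.
\newblock Proc Amer Math Soc. 2019;{\bf 147}:4733--4744.

\bibitem{HK23}
Hoskins J, and Kabluchko Z.
\newblock Dynamics of zeroes under repeated differentiation.
\newblock Exp Math. 2023;{\bf 32}:573--599.

\bibitem{Szego}
Szeg\H{o} G.
\newblock Orthogonal polynomials.
\newblock 4th ed. American Mathematical Society, Providence, RI; 1975.

\end{thebibliography}
\end{document}
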